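\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\das}{\mathit{das}}
\title{Minimal adequate sets in the $N$ person two color Hat Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Van Uem solved Ebert's hat game for three and four players with unequal probabilities by comparing 12 and 130 minimal adequate sets. These are the minimal dominating sets of the cube, and they do not depend on the probabilities. We study the length of this list for $N$ players. Put $n=2^N$. The length is at least $3^{(1/4-o(1))n}=2^{(0.396\ldots-o(1))n}$. For large $N$ it is at most $2^{(0.4-\delta)n}$, with a small constant $\delta>0$, and the list can be generated within a time bound of the same form. For the sets with at least $n/4$ elements we find the exact exponent: there are $3^{(1/4+o(1))n}$ of them.
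\end{abstract}
\maketitle

\section{Introduction}
In Ebert's hat game~\cite{Eb} each of $N$ players wears a white or a black hat and sees only the other hats. At the same moment every player names a color or passes. The team wins when somebody names his own color and nobody names a wrong one. Lenstra and Seroussi~\cite{LS} identified strategies with covering codes of radius one.

Van Uem~\cite{vU} calls these codes adequate sets. He uses them to solve the game for three and four players who each have their own probabilities. One part of his method needs no probabilities: generate the adequate sets and discard those that contain a smaller one. This leaves 12 sets for three players and $40+80+10=130$ sets for four. In general the method examines $2^n$ subsets, where $n=2^N$ throughout this paper. We ask how far this part of the method can be improved.

Let $m(N)$ be the number of minimal adequate sets. The 12 sets correspond to the maximal strategies that Guo et al.~\cite{GKRT} found for three players with an arbitrary joint distribution. It is also known that $m(5)=46432$~\cite{OEIS}. The best general bounds we know of come from graph theory. Every maximal independent set of the cube is a minimal adequate set, and Kahn and Park~\cite{KP}, sharpening Ilinca and Kahn~\cite{IK}, proved that there are $(1+o(1))2N2^{n/4}$ of those. Fomin et al.~\cite{FGPS} proved that any graph on $n$ vertices has $O(1.7159^n)$ minimal dominating sets. So $n^{-1}\log_2m(N)$ is asymptotically between $0.25$ and $0.779$. We prove
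\[
0.396\ldots=\frac{\log_23}{4}\le\liminf_{N\to\infty}\frac{\log_2m(N)}{n}\le\limsup_{N\to\infty}\frac{\log_2m(N)}{n}<0.4 .
\]
We do not close the remaining gap, but we show that the lower bound is the exact exponent for sets with at least $n/4$ elements.

Section 2 reduces the count to a covering problem. Section 3 builds many minimal adequate sets from the three person solution. Section 4 gives the matching bound for large sets. Sections 5 and 6 treat sets of all sizes, and section 7 compares the two exponents. Section 8 is about computational complexity.

\section{Minimal adequate sets}
Hat configurations are the vertices of the cube $Q_N=\{0,1\}^N$. We add them modulo 2 and write $e_i$ for the unit vector in direction $i$. The ball around a vertex consists of the vertex and its neighbors.

\begin{definition}
A set $A\subseteq Q_N$ is adequate if it meets every ball. It is minimal if no proper subset is adequate. As in \cite{vU}, its number of elements is called $\das$.
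\end{definition}

\begin{theorem}\label{list}
A list of adequate sets contains an optimal losing set for every joint distribution of the hats if and only if it contains all minimal adequate sets.
\end{theorem}
\begin{proof}
We recall the correspondence from \cite{LS,vU}. The losing set of a strategy is adequate, since changing the hat of a correct guesser turns a win into a loss. Given an adequate set $A$, let a player guess only if exactly one of the two configurations he considers possible lies in $A$, and let him then bet on the other. The team wins outside $A$. So the problem is to minimize the probability of an adequate set, and minimal sets suffice.

Now let $A$ be minimal. Give its elements weight $1$ and all other configurations weight $n+1$, and normalize. Every other adequate set has an element outside $A$, so $A$ is the only optimum.
\end{proof}

\begin{definition}
A system is a bipartite graph $G$ with a side $U$ of candidates and a side $Z$ of targets. We write $|G|=|U|+|Z|$, and $\Gamma$ for neighborhoods. A cover is a set $D\subseteq U$ with $\Gamma(D)=Z$. A target is private to $u\in D$ if $u$ is its only neighbor in $D$.
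\end{definition}

A cover is minimal exactly when each member has a private target. This gives the \emph{restriction principle}: if a minimal cover $D$ contains $T$ and avoids $X\subseteq U$, then $D\setminus T$ is a minimal cover of the residual system $G-(T\cup X\cup\Gamma(T))$.

Minimal adequate sets are the minimal covers of a system with $2n$ vertices. The next lemma halves this number. It adapts an idea of Sapozhenko~\cite{Sa}, which is also used in \cite{KP}. We call a system \emph{cubical} if it is an induced subgraph of a cube, with $U$ and $Z$ in opposite parity classes.

\begin{lemma}\label{container}
Let $K=\sqrt N$. To each $S\subseteq Q_N$ we can assign a cubical system $G_S$ in $Q_{N+1}$, with $|G_S|\le n+n/K$, such that the following holds. Every minimal adequate set $A$ has a subset $S$ with $|S|\le n/K$ for which $A\setminus S$ is a minimal cover of $G_S$.
\end{lemma}
\begin{proof}
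Let $Z$ be the set of vertices whose ball misses $S$. Let $U$ be the set of vertices whose ball contains at most $K$ elements of $Z$. Form $G_S$ on disjoint copies of $U$ and $Z$, joining vertices at distance at most one. Append a bit that makes every candidate even and every target odd. This makes $G_S$ an induced subgraph of $Q_{N+1}$. Counting incidences between $Z$ and all balls gives
\[
(N+1)|Z|\le K|U|+(N+1)(n-|U|),
\]
so $|U|+|Z|\le n+n/K$.

Given $A$, start with $S=\emptyset$. As long as the ball of some $a\in A$ contains more than $K$ elements of the current $Z$, add $a$ to $S$. This stops after at most $n/K$ steps, and then $A\setminus S\subseteq U$. Now use the restriction principle.
\end{proof}

There are at most $(eK)^{n/K}=2^{o(n)}$ sets $S$ with $|S|\le n/K$.

\section{Many minimal adequate sets}
The classical three person strategy loses on $\{000,111\}$. We keep these two patterns \emph{out} of the adequate set. Whatever the other hats are, each pattern must then be covered from one of its three neighbors, and almost all of these choices are free. Longer Hamming codes work in the same way.

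\begin{theorem}\label{lower}
Let $r=2^k-1\ge3$, $N>r$ and $\eta=2/(N-r+2)$. There are at least $r^{(1-\eta)n/(r+1)}$ minimal adequate sets with
\[
\frac n{r+1}\le\das\le\frac n{r+1}+\eta n .
\]
In particular, for $N\ge4$ at least $3^{(1-2/(N-1))n/4}$ minimal adequate sets have $\das\ge n/4$.
\end{theorem}
\begin{proof}
Write $Q_N=Q_r\times Q_{N-r}$. Let $C\subseteq Q_r$ be a Hamming code, so that the balls around its words partition $Q_r$. Choose an adequate set $Y\subseteq Q_{N-r}$ of density at most $\eta$. For this, take the longest Hamming code that fits and leave the other coordinates free.

For every $c\in C$ and $y\notin Y$ choose one of the $r$ neighbors $f(c,y)$ of $c$. Put
\[
A_f=\{(f(c,y),y):c\in C,\ y\notin Y\}\ \cup\ \bigl((Q_r\setminus C)\times Y\bigr).
\]
The second part covers all $(v,y)$ with $v\notin C$, and all $(c,y)$ with $y\in Y$. The first part covers the rest. So $A_f$ is adequate.

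Let $A$ be a minimal adequate subset of $A_f$. It is disjoint from $C\times Q_{N-r}$. Hence for every $c\in C$ and every $y$ it contains some $(v,y)$ with $v$ adjacent to $c$. These $n/(r+1)$ elements are distinct, and $|A_f|\le n/(r+1)+\eta n$. For $y\notin Y$ we must have $v=f(c,y)$, so $A$ determines $f$.
\end{proof}

Note: by taking $r$ large we see that $2^{\Omega(n)}$ minimal adequate sets remain even if we keep only those that win the symmetric game with at least a given probability below one.

\section{Minimal adequate sets with $\das\ge n/4$}
\begin{lemma}\label{tilt}
In every system, $\sum_D(27/16)^{|D|}\le(3/2)^{|G|}$, where $D$ runs over the minimal covers.
\end{lemma}
\begin{proof}
Put $x=2/3$ and $y=27/16$, and give $D$ the mass $x^{|G|}y^{|D|}$. We prove by induction that the total mass is at most 1. This is clear if there is no target, or if some target is isolated. By the restriction principle, for $T\cup X\ne\emptyset$ the minimal covers that contain $T$ and avoid $X$ have mass at most $y^{|T|}x^{|T|+|X|+|\Gamma(T)|}$.

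If some candidate has degree at least 3, split according to whether it is used. The total is at most $x+yx^4=1$. So assume that all candidates have degree at most 2. Let $z$ be a target of minimum degree $k$, with neighbors $u_1,\dots,u_k$.

\smallskip\noindent CASE 1: some neighbor, say $u_1$, has degree 1.

A minimal cover that uses $u_1$ uses no other $u_i$. For $k\ge3$ the total is at most $x+yx^{k+1}\le1$. For $k\le2$ exactly one $u_i$ is used, and the total is at most $kyx^{k+1}\le1$.

\smallskip\noindent CASE 2: all $u_i$ have degree 2.

The covers in which $u_i$ is the first used neighbor have mass at most $yx^{i+2}$. For $i=1,2,3$ this equals $\frac12,\frac13,\frac29$, which settles $k\le2$. If $u_1$ is used, one of its two targets is private, so these covers also have mass at most $2yx^{k+2}$. For $k=3$ the total is therefore at most $\frac49+\frac13+\frac29=1$. For $k\ge4$ it is at most $x+2yx^6=\frac{26}{27}$.
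\end{proof}

\begin{theorem}\label{exact}
The number of minimal adequate sets with $\das\ge n/4$ is
\[
3^{\left(\frac14+O\left(\frac{\log N}{\sqrt N}\right)\right)n}.
\]
\end{theorem}
\begin{proof}
Theorem \ref{lower} gives the lower bound. In Lemma \ref{container} we have $|A\setminus S|\ge n/4-n/K$. By Lemma \ref{tilt} the number of sets is at most
\[
(eK)^{n/K}\,(3/2)^{n+n/K}\,(16/27)^{n/4-n/K}.
\]
Finally $(3/2)^4\cdot16/27=3$.
\end{proof}

\section{Minimal covers of cubical systems}
A \emph{4-star} is a target, its center, together with four adjacent candidates, its leaves. Let $s(G)$ be the largest number of disjoint 4-stars in $G$ with no edges between different stars. From now on $x=0.7579$, so that $4x^5>1$. We use these upper bounds:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$x^2$&$x^3$&$x^4$&$x^5$&$x^6$&$x^7$\\
.57442&.43535&.32995&.25007&.18953&.14365\\\hline
$x^8$&$x^9$&$x^{10}$&$x^{11}$&$x^{12}$&$x^{13}$\\
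.10887&.08252&.06254&.04740&.03593&.02723\\\hline
\end{tabular}
\end{center}
The next lemma says that a cubical system can have many more than $x^{-|G|}$ minimal covers only if it contains many 4-stars. The proof is by branching, as in \cite{FGPS}.

\begin{lemma}\label{branch}
A cubical system $G$ has at most $x^{-|G|}(4x^5)^{s(G)}$ minimal covers.
\end{lemma}
\begin{proof}
Give each minimal cover the mass $x^{|G|}(4x^5)^{-s(G)}$. We prove by induction that the total mass is at most 1. We may assume that there is a target. If a component is a 4-star, deleting it divides the number of minimal covers by 4, lowers $|G|$ by 5 and lowers $s(G)$ by 1. So we may assume that there is no such component.

Deleting vertices does not increase $s$. Hence, for $T\cup X\neq\emptyset$, the minimal covers that contain $T$ and avoid $X$ have mass at most
\begin{equation}\label{basic}
x^{|T|+|X|+|\Gamma(T)|}
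\end{equation}
times the total mass of the residual system, which is at most 1.

Call two candidates \emph{comparable} if the neighborhood of one contains that of the other. No minimal cover uses both. If a candidate of degree $d$ is comparable with $j$ others, the total is at most $x+x^{1+d+j}$. Since $x+x^6<1$, we may assume that always
\begin{equation}\label{dj}
d+j\le4 .
\end{equation}

Let $z$ be a target of minimum degree $k$, with neighbors $u_1,\dots,u_k$ of degrees $d_1,\dots,d_k$. We are free to choose their order. Let $B_i$ be the mass of the covers in which $u_i$ is the first used neighbor. By \eqref{basic},
\begin{equation}\label{first}
B_i\le x^{i+d_i},\qquad B_1\le d_1x^{k+d_1}.
\end{equation}
For the second bound, choose a private target of $u_1$. The first bound gains a factor $x$ for each later neighbor comparable with $u_i$. In particular $d_i=1$ gives $B_i\le x^{k+1}$, and by \eqref{dj} this requires $k\le4$.

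\smallskip\noindent CASE $k\le2$.

The total is at most $x^2$ for $k\le1$, and at most $\max(2x^3,x^3+x^4)=2x^3<1$ for $k=2$. These two bounds also hold for residual systems with a target of such a degree.

\smallskip\noindent CASE $k\ge6$.

For $k\ge7$ the total is at most $x+B_1\le x+4x^{11}<1$. If $k=6$ and some neighbor has degree 2, put it first and get $x+2x^8<1$. Otherwise $k=6$, all $d_i\in\{3,4\}$, and $B_1\le4x^{10}$. In a cube, a target other than $z$ has at most two common neighbors with $z$. So we can choose $u_2$ sharing no target with $u_1$ except $z$. If $d_2=3$, choosing its private target gives $B_2\le x^9+2x^{10}$. If $d_2=4$ we have the smaller bound $x^6$. The total is at most
\[
4x^{10}+(x^9+2x^{10})+x^6+x^7+x^8+x^9<0.983 .
\]

\smallskip\noindent\emph{Two used neighbors.}
For $k=3,4,5$ we need finer classes. Choose coordinates with $z=0$ and $u_i=e_i$. Then $e_a$ is a candidate exactly when $a\le k$. The covers that use $u_i$ and no other neighbor of $z$ have mass at most $x^{k+d_i}$.

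Let $P_{ij}$ be the mass of the covers whose first two used neighbors are $u_i,u_j$, where $i<j$. These two have private targets $e_i+e_a$ and $e_j+e_b$ with $a,b\notin\{i,j\}$. All other neighbors of these targets are avoided. Among them, the number $L$ of words of Hamming weight 3 satisfies
\begin{equation}\label{L}
L\ge2k-2-[a\le k]-[b\le k]-[a=b].
\end{equation}
Here a bracket is 1 if its condition holds and 0 otherwise. Indeed, the two targets can share a neighbor of weight 3 only if $a=b$, and then it is $e_i+e_j+e_a$.

If $d_i=2$, then $a$ is determined by $i$. We call such a $u_i$ \emph{free} if $a>k$. Otherwise it is comparable with $u_a$. For $d_i=d_j=2$ we claim
\begin{equation}\label{pair}
P_{ij}\le x^{2k+j}\ \text{ if $u_i$ or $u_j$ is free},\qquad
P_{ij}\le x^{2k+3}\ \text{ if }j\ge3 .
\end{equation}
If one of them is free, we delete $j$ neighbors of $z$, three targets and $L\ge2k-3$ further words. If neither is free and the class is not empty, then $a\ne b$, since otherwise $u_a$ violates \eqref{dj}. Then we delete $u_i,u_j,u_a,u_b$, three targets and $L\ge2k-4$ further words. This proves \eqref{pair}.

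Next let $k\le4$, and let $u,u',u''$ be free neighbors in positions $j-1,j,j+1$. We claim that, after reordering these three,
\begin{equation}\label{triple}
P_{j-1,j}+P_{j-1,j+1}+P_{j,j+1}\le2.1\,x^{2k+j}.
\end{equation}
Call a pair of them \emph{tight} if $L=2k-3$. Then their two private targets have degree $k$ and share a neighbor of weight 3. A pair that is not tight gains a factor $x$ in the first bound of \eqref{pair}. If at most one pair is tight, let $u,u'$ be a pair that is not. The coefficient in \eqref{triple} is then at most $2x+x^2<2.1$.

If two pairs are tight, let $u$ be their common member. In the residual system for $u,u''$, the second target of $u'$ has degree at most $k-2\le2$. In the residual system for $u',u''$, the second target of $u$ has degree at most $k-3\le1$. By CASE $k\le2$ the coefficient is at most $1+x\cdot2x^3+x\cdot x^2<2.1$.

\smallskip\noindent CASE $k=3$.

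If all three neighbors are free, the total is at most $3x^5+2.1x^8<0.979$. Otherwise put first a neighbor of degree different from 2, or one of two comparable neighbors. Then every $B_i\le x^4$, and $3x^4<0.990$.

\smallskip\noindent CASE $k=4$.

Put the neighbors of degree 1 first, and the others by decreasing degree. There are at most three of degree 1. If there are two or three, or if $d_1\in\{1,4\}$ and $d_2\ge3$, then \eqref{first} gives $3x^5+x^6<0.940$. If $d_1=d_2=d_3=3$, it gives $x^4+x^5+2x^6<0.960$.

The remaining degree sequences are in the table. Its first row uses \eqref{first}, where one of $B_1,B_2,B_3$ gains a factor $x$. The other rows use $B_i$ for neighbors of degree different from 2. For the neighbors of degree 2 they use the single classes and \eqref{pair}, \eqref{triple}. A comparable pair has $P_{ij}=0$.
\begin{center}\small
\begin{tabular}{|c|l|l|}\hline
degrees&condition&total mass at most\\\hline
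$3,3,2,2$&$u_3$ or $u_4$ not free&$x^4+x^5+2x^6<0.960$\\
$3,3,2,2$&$u_3,u_4$ free&$x^4+x^5+2x^6+x^{12}<0.996$\\
$d,2,2,2$&$d\in\{1,4\}$&$x^5+3x^6+3x^{11}<0.961$\\
$3,2,2,2$&$u_1$ comparable with another $u_i$&$x^5+3x^6+3x^{11}<0.961$\\
$3,2,2,2$&two of $u_2,u_3,u_4$ comparable&$x^4+3x^6+2x^{11}<0.994$\\
$3,2,2,2$&$u_2,u_3,u_4$ free&$x^4+3x^6+2.1x^{11}<0.999$\\
$2,2,2,2$&a comparable pair, put first&$4x^6+5x^{11}<0.996$\\
$2,2,2,2$&all free&$4x^6+2.1x^{10}+3x^{12}<0.998$\\\hline
\end{tabular}
\end{center}

\smallskip\noindent CASE $k=5$, some $d_i=4$.

If no neighbor has degree 2, put one of degree 4 first. Then \eqref{first} gives $2x^5+x^6+x^7+x^8<0.943$. For the degrees $4,2,2,2,2$, \eqref{pair} gives $x^5+4x^7+6x^{13}<0.989$. Otherwise we can arrange $d_1=2$, $d_2=4$, $d_3\ge3$. With $B_1\le2x^7$, \eqref{first} gives $3x^6+3x^7<0.9996$.

\smallskip\noindent CASE $k=5$, all $d_i\in\{2,3\}$.

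We keep the labels fixed and average over all orders of the five neighbors. Fix a pair $\{i,j\}$ and directions $a,b$ as above. Let $R$ be the number of neighbors of $z$ that are among $e_i,e_j,e_a,e_b$ or precede the later of $u_i,u_j$. The corresponding class has mass at most $x^{|\Gamma(u_i)\cup\Gamma(u_j)|+R+L}$. If $h$ is the size of $\{i,j,a,b\}\cap\{1,\dots,5\}$, then
\[
\mathbb E\,x^R=\binom{7-h}{2}^{-1}\sum_{t=0}^{5-h}(t+1)x^{h+t}.
\]
Together with \eqref{L} this gives the following upper bounds for $\mathbb E\,x^{R+L}$.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}\hline
$a\ne b$, both $>5$&$a=b>5$&exactly one $\le5$&$a\ne b$, both $\le5$&$a=b\le5$\\\hline
.0374&.0494&.0442&.0525&.0770\\\hline
\end{tabular}
\end{center}

Let $\Lambda$ be the graph on $\{1,\dots,5\}$ in which $ij$ is an edge when $e_i+e_j$ is a target. Its degrees are at most 2. Suppose it has $g$ edges, $v$ non-isolated vertices and $p=2g-v$ vertices of degree 2. The last column occurs for at most $p$ classes, since it needs a path $i,a,j$ in $\Lambda$. So we may replace $.0770$ by $.0525$ at a total cost of at most $.0245x^3p\le.011p$.

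Put $\pi_i=.014$ if $d_i=2$ and $\pi_i=.02278$ if $d_i=3$. Then $x^{5+d_i}+4\pi_i<1/5$. Give the pair $\{i,j\}$ the allowance $\pi_i+\pi_j$. The five single classes and the ten allowances sum to less than 1.

A non-edge of $\Lambda$ with $d_i=d_j=2$ has average mass at most $.0525x^3$, and with $\{d_i,d_j\}=\{2,3\}$ at most $2(.0525)x^4$. With $d_i=d_j=3$ and an isolated end it has at most $4(.0442)x^5$, because $.0374+.0494\le2(.0442)$. All three are within the allowance. Any other non-edge has at most $4(.0525)x^5$, which exceeds the allowance by less than $.007$.

An edge of $\Lambda$ has mass 0 if $d_i=2$ or $d_j=2$, and at most $.0525x^4$ otherwise. It saves at least $.028$. Since $\binom v2\le2v=4g-2p$, the total excess is at most
\[
.007(3g-2p)+.011p-.028g\le0 .\qedhere
\]
\end{proof}

\section{Minimal adequate sets with arbitrary $\das$}
Lemmas \ref{container} and \ref{branch} would give the exponent $2/5$ if 4-stars could fill $G_S$. We show that they cannot. Steiner triple systems rule out an exact filling, as in the theory of perfect codes. The difficulty is that one unused vertex might lie near very many stars. The next lemma deals with this. Its last step estimates the entropy of midpoints, in the spirit of Ollivier and Villani~\cite{OV}. All implied constants in this section are absolute.

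\begin{lemma}\label{separate}
Let $P,R$ be disjoint subsets of a cube. Suppose that each vertex of $P\cup R$ has at most four forbidden directions, and say that it reaches its neighbors in the other directions. Let $W$ be the set of vertices reached from both $P$ and $R$. Then we can delete $O(|W|)$ vertices from $P\cup R$ so that no vertex is reached from both.
\end{lemma}
\begin{proof}
Take a maximal family of disjoint pairs $(p,r)\in P\times R$ that reach a common vertex. Let $\nu$ be its size. Deleting these pairs is enough, so we must show that $\nu=O(|W|)$.

Assign each pair to a vertex $v\in W$ reached by both its members. Suppose that $v$ receives $k$ pairs, and consider all $k^2$ pairs $(p,r)$ formed from their members. Call such a pair \emph{good} if neither direction of the path $p,v,r$ is forbidden at $p$ or at $r$. Each member spoils at most four pairs, so at most $8k$ pairs are not good. One of the $k$ cyclic shifts of the original pairing therefore has at least $k-8$ good pairs. In total we get at least $\nu-8|W|$ disjoint good pairs.

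Choose a uniformly random set $J$ of directions. Keep a good pair if its two path directions are in $J$ and none of its forbidden directions are. For some $J$ we keep at least $2^{-10}(\nu-8|W|)$ pairs. Let $P',R'$ be their sets of ends, which we may assume nonempty. It remains to prove $|P'|\le|W|$.

Consider all paths $(p,v,r)$ from $P'$ to $R'$ with both directions in $J$. Each has $v\in W$. There are distributions on these paths with $p$ uniform on $P'$ and $r$ uniform on $R'$, since the kept pairs form a perfect matching. Take the one of maximal entropy $H$, which is unique by strict concavity. Then $p$ and $r$ are independent given $v$, since resampling them independently would otherwise raise the entropy. By uniqueness, the distribution is also invariant under interchanging the direction $i$ of $pv$ and the direction $j$ of $vr$. Hence
\[
H(v\mid p)=H(i\mid p)=H(j\mid p)\ge H(j\mid p,v)=H(r\mid v).
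\]
In the same way $H(v\mid r)\ge H(p\mid v)$. Now add the identities
\begin{align*}
H(p)+H(v\mid p)&=H(v)+H(p\mid v),\\
H(r)+H(v\mid r)&=H(v)+H(r\mid v).
\end{align*}
We obtain $2\log|P'|\le2H(v)\le2\log|W|$.
\end{proof}

\begin{lemma}\label{stars}
There is an $\varepsilon>0$ such that, for large $N$, every cubical system $G$ in $Q_{N+1}$ has $s(G)\le(1-\varepsilon)n/5$.
\end{lemma}
\begin{proof}
Take $s(G)$ stars as in the definition. Some direction is used by at most a fraction $4/(N+1)$ of them. Discard these stars and delete that coordinate. This projection is injective on each parity class. The images of a leaf and a center are equal or adjacent only if the two were adjacent before. So we obtain $s\ge(1-\frac4{N+1})s(G)$ disjoint stars in $Q_N$, in which every leaf is adjacent to no center but its own.

Let $\Delta$ be the set of the $n-5s$ unused vertices. It is enough to prove $s=O(|\Delta|)$. Write $I(z)$ for the four directions of the star with center $z$, and say that its leaf $z+e_a$ has \emph{type} $a$.

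\smallskip\noindent STEP 1: cleaning.

Apply Lemma \ref{separate} to the leaves and the centers. Forbid at a leaf its type, and at a center $z$ the set $I(z)$. A leaf reaches no center and a center reaches no leaf, so $W\subseteq\Delta$. Call a star, and its vertices, \emph{clean} if none of its vertices is deleted. The set $\Delta'$ of all vertices of $Q_N$ that are not clean has size $O(|\Delta|)$. We have:
\begin{itemize}
\item[$(*)$] If $z+e_a$ is a leaf of the clean center $z$, if $t\notin I(z)$, and if $z+e_a+e_t$ is a clean leaf, then this leaf has type $a$.
\end{itemize}
Otherwise both this leaf and $z$ would reach $z+e_t$.

\smallskip\noindent STEP 2: every clean center $z$ has distinct $a,b\in I(z)$ with $z+e_a+e_b\in\Delta'$.

Suppose not, and take distinct $a,b\in I(z)$. The vertex $w=z+e_a+e_b$ is not a center, so it is a clean leaf. Let $z'=w+e_t$ be its center. We have $t\notin\{a,b\}$, because $w+e_a$ and $w+e_b$ are leaves. The vertex $z+e_a+e_t=z'+e_b$ is reached from the leaf $z+e_a$, so it is not reached from $z'$. It is therefore a clean leaf of type $b$. By $(*)$ this forces $t\in I(z)$.

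Since $w$ is adjacent to exactly one center, each pair in $I(z)$ lies in exactly one triple $\{a,b,t\}\subseteq I(z)$ for which $z+e_a+e_b+e_t$ is a center. The six pairs need two triples. But any two triples in a set of size four share a pair, a contradiction.

\smallskip\noindent STEP 3: counting.

For each clean star fix $a,b$ as in Step 2. Call $w=z+e_a+e_b\in\Delta'$ its \emph{hole}, and mark its leaf $w+e_a$, which has type $b$. Stars with the same hole have different $a$ and different $b$, because stars are disjoint.

Color the directions red or blue at random, and give each marked leaf the color of its type. If a hole belongs to $k$ stars, the less frequent color occurs on average at least $\frac12\lfloor k/2\rfloor\ge(k-1)/4$ times among their marked leaves. Let $s'$ be the number of clean stars. Fix a coloring for which these minority counts sum to at least $(s'-|\Delta'|)/4$.

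Apply Lemma \ref{separate} to the red and the blue marked leaves, now forbidding all four directions of the star. A vertex reached from both colors is not a center, and by $(*)$ it is not a clean leaf. So $W\subseteq\Delta'$, and we delete $O(|\Delta'|)$ marked leaves.

Suppose that $k_1$ red and $k_2$ blue marked leaves survive at a hole $w$. If $w+e_a$ is a red survivor and $w+e_c$ a blue one, they do not both reach $w+e_a+e_c$. So $c$ is forbidden at the first or $a$ at the second. This gives $k_1k_2\le4k_1+4k_2$, hence $\min(k_1,k_2)\le8$. Summing over the holes,
\[
(s'-|\Delta'|)/4\le8|\Delta'|+O(|\Delta'|).
\]
Thus $s\le s'+|\Delta'|=O(|\Delta|)$.
\end{proof}

\begin{theorem}\label{main}
There is a $\delta>0$ such that for all large $N$
\[
3^{\left(1-\frac2{N-1}\right)\frac n4}\le m(N)\le2^{\left(\frac25-\delta\right)n}.
\]
\end{theorem}
\begin{proof}
The lower bound is in Theorem \ref{lower}. By Lemmas \ref{branch} and \ref{stars}, each of the $2^{o(n)}$ systems $G_S$ needed in Lemma \ref{container} has at most
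\begin{equation}\label{bound}
x^{-n-n/K}(4x^5)^{(1-\varepsilon)n/5}=2^{2n/5+o(n)}(4x^5)^{-\varepsilon n/5}
\end{equation}
minimal covers. Recall that $4x^5>1$.
\end{proof}

\section{Comparison between stars with three and four leaves}
A star with $k$ leaves has $k$ minimal covers and $k+1$ vertices. This gives the base $3^{1/4}=1.3160\ldots$ for $k=3$ and $4^{1/5}=1.3195\ldots$ for $k=4$. The three person solution fills the cube with stars of the first kind, while Lemma \ref{stars} excludes the second kind.

That exclusion depends on the geometry of the cube. Replace $Q_r$ by the complete graph $K_5$ in the proof of Theorem \ref{lower}, and let $C$ be one vertex. We get regular graphs of growing degree, on $v$ vertices, with at least $2^{(2/5-o(1))v}$ minimal dominating sets. So the upper bound of Theorem \ref{main} fails for regular graphs of large degree in general.

Our $\delta$ is very small. We leave open whether $m(N)=3^{(1/4+o(1))n}$. By Theorem \ref{exact}, a larger exponent could only come from sets with $\das<n/4$.

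\section{Computational complexity}
\begin{theorem}\label{algorithm}
For some $\delta>0$, all minimal adequate sets can be listed in time $O(2^{(2/5-\delta)n})$. Any list of adequate sets that contains an optimal losing set for every joint distribution of the hats has at least $3^{(1/4-o(1))n}$ entries.
\end{theorem}
\begin{proof}
The second statement follows from Theorems \ref{list} and \ref{lower}. For the first, run through all $S$ with $|S|\le n/K$. List the minimal covers of $G_S$ by Berge's method~\cite{Be}, adding the targets one at a time. Each minimal cover at the new stage is a minimal cover of the previous stage plus at most one candidate. Every stage is an induced subsystem of $G_S$, so it obeys the bound \eqref{bound}. Testing minimality and removing duplicates costs a factor polynomial in $n$. Finally, keep those sets $S\cup D$ that are minimal adequate sets.
\end{proof}

The table gives the constant $c$ in a cost of the form $2^{(c+o(1))2^N}$.
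\begin{center}
\begin{tabular}{|l|c|}\hline
method&$c$\\\hline
all subsets \cite{vU}&$1$\\
enumeration in general graphs \cite{FGPS}&$0.779$\\
Theorem \ref{algorithm}&$<0.4$\\
any method that writes out the list&$\ge0.396$\\\hline
\end{tabular}
\end{center}

Note: the lower bound is for lists that serve all joint distributions. For independent hats the list can be shortened further, as is done by domination in \cite{vU}. We make no claim about that shorter list, or about the time needed for one given distribution.

\end{document}
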